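\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\title{Computing guaranteed Schur forms of several complex matrices\\ in randomized polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A collection of complex matrices associated with a directed graph has a Schur form if unitary changes of bases at the vertices annihilate all entries below the main diagonals. For square matrices of one size $n\ge2$, such a form is guaranteed exactly on pseudoforests, where it is obtained from periodic eigenvalue problems and $QR$ decompositions. For rectangular matrices it is guaranteed on many other graphs. There, already the first basis vectors solve a polynomial system that may have exponentially many roots.
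We prove that whenever the graph and the sizes guarantee a Schur form, it can be computed up to a backward error $\varepsilon$ by a randomized algorithm whose expected number of bit operations is polynomial in the size of the input and in $\log(1/\varepsilon)$. The graph is a part of the input, and no genericity or conditioning is assumed.
\end{abstract}

\section{Introduction}\label{intro}

Every square complex matrix is unitarily similar to an upper-triangular one \cite{Schur}. This {\it Schur decomposition} has counterparts for matrix pencils and for cyclic products \cite{BGV}, and Dmytryshyn \cite{Dm} placed all of them in the following framework. Let $G$ be a directed graph, with loops and multiple edges allowed. Assign a space $\C^{d_v}$, $d_v\ge1$, to each vertex $v$, and a $d_v\times d_u$ matrix $A_e$ to each edge $e:u\to v$. We say that this collection has a {\it Schur form} if there are unitary matrices $U_v$ such that all the matrices
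\[
T_e=U_v^HA_eU_u,\qquad e:u\to v,
\]
are upper-triangular. Throughout the paper a matrix $[t_{ij}]$, square or not, is {\it upper-triangular} if $t_{ij}=0$ for $i>j$. The Schur form is {\it guaranteed} for $(G,d)$ if every collection with this graph and these sizes has one.

Two questions are asked in \cite{Dm}: when does a Schur form exist, and how is it found? If all $d_v$ are equal to some $n\ge2$, then by \cite[Theorems 2.4 and 2.5]{Dm} it is guaranteed exactly when $G$ is a {\it pseudoforest}, i.e., when each connected component has at most one undirected cycle. The cycles are then reduced by periodic Schur decompositions, and the remaining edges one at a time. When the sizes differ, the form may be guaranteed on graphs with many cycles, and this procedure no longer applies.

\begin{example}\label{ex}
Take $n\ge2$ vertices of dimension $n$ and $n$ vertices of dimension $2$, with an edge from each of the former to each of the latter. Thus we have $n^2$ matrices of size $2\times n$, which are transformed as $A_{ij}\mapsto U_i^HA_{ij}V_j$. The graph has $(n-1)^2$ independent cycles, but the Schur form is guaranteed (Remark~\ref{crit}). For generic matrices, the lines spanned by the first columns of the $U_i$ and $V_j$ can be chosen in exactly $n!$ ways (Lemma~\ref{generic}). An eigenvalue problem that lists all these choices therefore has size at least $n!$.
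\end{example}

In this paper we answer the second question for all graphs: {\it a Schur form that is guaranteed can be computed, to any prescribed backward error, in randomized polynomial time} (Theorem~\ref{main}).

For a single matrix, algorithms with proven polynomial cost are given in \cite{ABBCS,BGKS,Col}. The existence of invariant subspaces for general representations of a graph is well understood \cite{Scho}, but this theory does not say how to find them efficiently. The homotopies of numerical Schubert calculus \cite{HSS,LMSVV} solve related problems with an optimal number of paths, without a polynomial bound on the cost of a path. The solutions of Smale's 17th problem in \cite{BP,BC} concern dense systems in one projective space. Their bounds hold on average, or are polynomial in the reciprocal of the size of a random perturbation, whereas we need its logarithm. For products of projective spaces, finding a root whose existence follows from a B\'ezout count has been proposed as a hard search problem \cite{AGR}. Our conditions also live on such a product. They are determinantal rather than given by independent multihomogeneous equations, and their roots are counted by integer flows rather than by a permanent.

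The proof has three parts. We degenerate the equations one at a time until they become linear, as in Pieri and regeneration homotopies \cite{HSS,HSW}. We choose the order of the equations so that each homotopy curve has only polynomially many singularities {\it per path}. Finally, we follow a uniformly random path by Taylor expansions of high order. Starting at a uniformly random root is an idea of Beltr\'an and Pardo \cite{BP}, and continuation by Taylor series is classical, see, e.g., \cite{CC}.

To draw the random path we have to sample integer flows. Our sampler uses the hole weights and the annealing of Jerrum, Sinclair and Vigoda \cite{JSV}, and quadratic inequalities of the kind studied in \cite{BH}. The device of building a flow one coordinate at a time and paying for it with such a quadratic form is, as we recall it, due to recent work on approximate counting, see \cite{OAI}. We claim no priority for the sampler, and we prove it in the form that we need.

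\section{Computing the Schur form of collections of matrices}\label{results}

We begin with the main result. It is reduced to a statement on polynomial systems, Theorem~\ref{solve}, whose proof occupies the rest of the section.

\begin{theorem}\label{main}
There is a randomized algorithm with the following property. Its input is a pair $(G,d)$ for which the Schur form is guaranteed, associated matrices $A_e$ with entries in $\mathbb Q(i)$ and $\|A_e\|_2\le1$, and a number $\varepsilon=2^{-a}$, $a\in\mathbb N$. It returns unitary matrices $U_v$ with entries in $\mathbb Q(i)$ such that, for each edge $e:u\to v$, all entries of $U_v^HA_eU_u$ below the main diagonal have modulus at most $\varepsilon$. The output is always correct. For every input, the expected number of bit operations is bounded by one fixed polynomial in the length of the input, $\sum_vd_v$, and $\log(1/\varepsilon)$.
\end{theorem}

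\begin{remark}
Setting the small entries to zero gives an exact Schur decomposition of a nearby collection. Our upper-triangular matrices have the shapes a) and d) of \cite[Figure~2]{Dm}. Transposing all the matrices and reversing the order of all the bases gives the same theorem for the shapes b) and c). Forms that mix the two conventions are not covered.
\end{remark}

The hypothesis is used only through the following dimension count, cf.\ \cite{Scho}.

\begin{lemma}\label{nec}
If the Schur form is guaranteed for $(G,d)$, then for every $l\ge1$ and every set $S$ of vertices of dimension at least $l$,
\begin{equation}\label{hall}
\sum_{e:u\to v,\ u,v\in S}(d_v-l)\ \le\ \sum_{v\in S}(d_v-l).
\end{equation}
\end{lemma}

\begin{proof}
The first $l$ columns of the $U_v$, $v\in S$, span subspaces $W_v$ with $A_eW_u\subseteq W_v$ for all edges inside $S$. Such families of subspaces depend on $\sum_{v\in S}l(d_v-l)$ parameters, and each edge $e:u\to v$ inside $S$ imposes $l(d_v-l)$ independent linear conditions on $A_e$. If \eqref{hall} fails, the collections with a Schur form therefore lie in a proper subvariety.
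\end{proof}

\medskip\noindent{\bf Systems and divisions}.
Consider a graph in which every edge $e$ has two ends $p=p(e)$ and $q=q(e)$, possibly equal. A {\it system} $\cS$ on this graph consists of the equations
\begin{equation}\label{sys}
\mu_eB_ex_p-C_ex_q=0\quad\text{for each edge }e,\qquad L_vx_v=0\quad\text{for each vertex }v.
\end{equation}
Here $x_v=(1,\xi_v)\in\C^{d_v}$, and the unknown $z\in\C^N$ consists of all the vectors $\xi_v$ and scalars $\mu_e$. The matrices $B_e$ and $C_e$ have $r_e+1\ge1$ rows, and $L_v$ has $m_v\ge0$ rows. We put $b_v=d_v-1-m_v$ and require that $\sum_vb_v=\sum_er_e$, so that there are $N$ equations. The graph and the sizes are the {\it type} of $\cS$, and the entries of the matrices are its {\it data}. We write $J$ for the Jacobian matrix with respect to $z$. The number $s\ge2$ denotes the total number of vertices, edges, unknowns and data.

A {\it division} is an integer vector $k=(k_e)$ with $0\le k_e\le r_e$. Its {\it load} is
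\[
\load(k)=\sum_e\bigl(k_e\one_{p(e)}+(r_e-k_e)\one_{q(e)}\bigr),
\]
where $\one_v$ is a standard basis vector. Let $Z(c)$ be the number of divisions with load $c$. We will see that a generic system has $Z(b)$ solutions.

\begin{theorem}\label{solve}
Let $\cS$ be a system with $Z(b)>0$ whose data lie in $\mathbb Q(i)$ and have modulus at most $1$, and let $\sigma\le1/2$ be a power of two. Add to the real and imaginary parts of the data independent random numbers, uniform in $[-\sigma,\sigma]$. There is a randomized algorithm that reads polynomially many digits of these numbers and, with probability at least $3/4$, returns a point within $\sigma$ of a solution of the perturbed system. Its number of bit operations is polynomial in the length of the input, $s$, and $\log(1/\sigma)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
At step $l=1,2,\dots,\max_vd_v$ we reduce the $l$-th columns. Keep only the vertices with $d_v\ge l$ and the edges between them; the other matrices have no entries below the diagonal in column $l$. Let $A'_e$ be the current matrix without its first $l-1$ rows and columns. For $e:u\to v$ write the equation
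\[
\mu_ex_v-A'_ex_u=0,
\]
so that $B_e=I$, $C_e=A_e'$ and $r_e=d_v-l$. By \eqref{hall} and Hall's theorem, $r_e$ copies of each edge can be matched to distinct copies of its ends, where $v$ has $d_v-l$ copies. A matching algorithm thus finds a division whose load $b$ satisfies $b_v\le d_v-l$. Let $L_v$ consist of $d_v-l-b_v$ zero rows. This gives a system with $Z(b)>0$, and we apply Theorem~\ref{solve} to it.

A solution of the perturbed system satisfies $\mu_e(I+\Delta)x_v=(A_e'+\Delta')x_u$ with $\|\Delta\|,\|\Delta'\|\le2s\sigma$. If $2s\sigma\le1/3$, then $|\mu_e|\|x_v\|\le2\|x_u\|$, and hence
\[
\|A_e'x_u-\mu_ex_v\|\le6s\sigma\|x_u\|.
\]
Since $\|x_v\|\ge1$, we know $x_v/\|x_v\|$ up to $O(\sigma)$. Add $1$ to its first coordinate, which is positive, and round the result to a vector $y$ whose entries have $O(\log(s/\sigma))$ bits. The matrix $I-2yy^H/(y^Hy)$ is unitary, has entries in $\mathbb Q(i)$, and its first column is within $O(\sigma)$ of $-x_v/\|x_v\|$. After we apply these matrices, the part of each $l$-th column below the diagonal has norm $O(s\sigma)$. Choose $\sigma$ so that this is at most $\varepsilon$. We check the bound exactly and repeat the step if it fails. The expected number of attempts is at most $4/3$.

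Later steps act only on rows and columns with indices greater than $l$, so they preserve these norms. The lengths of the rational numbers grow additively from step to step, and therefore remain polynomial.
\end{proof}

\begin{remark}\label{crit}
The proof uses only \eqref{hall}. By compactness of the unitary groups, \eqref{hall} is therefore also sufficient for the Schur form to be guaranteed, and the matching algorithm tests it. For equal sizes $n\ge2$ it says that $G$ is a pseudoforest. In Example~\ref{ex} only $l=1$ matters, and the divisions with load $(d_v-1)$ correspond to the permutations of $n$ elements.
\end{remark}

\medskip\noindent{\bf Sampling the divisions}.
The cost of our homotopies will be controlled by the ratios $Z(b+\one_u-\one_w)/Z(b)$. Some of them may be exponentially large. For example, take a path $0,1,\dots,n$ with doubled edges and all $r_e=1$. For $b=(0,2,\dots,2)$ we have $Z(b)=1$ and $Z(b+\one_0-\one_n)=2^n$. Part (b) of the next lemma avoids such ratios.

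\begin{lemma}\label{sampler}
Let $Z(b)>0$, let $V_0$ be a nonempty set of vertices, and let $\eta\le1/2$ be a power of two. In randomized time polynomial in $s$ and $1/\eta$ one can
\begin{itemize}
\item[(a)] draw a division whose law is within $\eta$, in total variation, of the uniform law on the divisions with load $b$;
\item[(b)] find, with probability at least $1-\eta$, a vertex $u\in V_0$ such that $Z(b+\one_u-\one_w)\le32Z(b)$ for all $w\in V_0$.
\end{itemize}
\end{lemma}

We need some notation and two auxiliary lemmas. The load of a loop does not depend on its value. So we draw the values of the loops independently, subtract their load from $b$, and assume that there are no loops. Let $n$ be the number of vertices, $\kappa=\eta/(16s^2)$ and $\theta=2^{-s-2}\eta$. Given parameters $\lambda_e>0$, define for each integer vector $c$
\[
\wt_c(k)=\prod_e\omega_e(k_e)\prod_vg\bigl(c_v-\load_v(k)\bigr),\qquad
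\omega_e(j)=\lambda_e^j(1-\kappa)^{j^2},\qquad g(j)=\theta^{|j|}(1-\kappa)^{j^2}.
\]
Put $Y(c)=\sum_k\wt_c(k)>0$ and $\pi_c=\wt_c/Y(c)$. There are at most $2^s$ divisions, so
\begin{equation}\label{YZ}
(1-\eta/4)Z(c)\le Y(c)\le Z(c)+\eta/4\qquad\text{if all }\lambda_e=1,
\end{equation}
and in this case $\pi_b$ is within $\eta/2$ of the law required in (a).

Fix $c$. A {\it state} is a pair $(k,i)$ of a division and a vertex, called the {\it hole}. Its weight is $\wt(k,i)=\wt_{c-\one_i}(k)$. The states with hole $i$ have total weight $Y_i=Y(c-\one_i)$. There are two kinds of {\it moves}:
\[
(k,i)\leftrightarrow(k,i'),\qquad (k,p(e))\leftrightarrow(k+\one_e,q(e)).
\]
A move of the second kind does not change the factors $g$. Given numbers $\zeta_i>0$, the {\it conductance} of a move is the smaller value of $\wt(k,i)/\zeta_i$ at its two states. For a real function $\phi$ on the states, let $\cE(\phi)$ be the sum, over all moves, of the conductance times the squared increment of $\phi$. The {\it energy} of a flow along the moves is the sum of its squared values divided by the conductances. Finally, for a vertex $o$ define the symmetric matrix
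\[
M^o=\bigl[Y(c+\one_o-\one_i-\one_{i'})\bigr]_{i,i'},\qquad W_o(y)=-y^\top M^oy .
\]
Note that $M^o_{io}=Y_i$.

\begin{lemma}\label{flow}
Let $y$ be a real vector with $\sum_iy_iY_i=0$. Then $W_o(y)\ge0$ for all $o$, and
\begin{equation}\label{transport}
\Bigl(\sum_{k,i}y_i\wt(k,i)\phi(k,i)\Bigr)^2\le\kappa^{-1}\,\cE(\phi)\sum_o\zeta_oW_o(y)
\qquad\text{for all }\phi.
\end{equation}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality it suffices to construct a flow with net outflow $y_i\wt(k,i)$ at $(k,i)$ and energy at most $\kappa^{-1}\sum_o\zeta_oW_o(y)$. We do this, and prove $W_o(y)\ge0$, by induction on the number of edges.

Suppose that there are no edges, so that $Y(c)=\prod_vg(c_v)$. Fix $o$ and put $c'=c+\one_o$ and $a_i=g(c_i'-1)/g(c_i')$. Then
\[
M^o_{ii'}=Y(c')a_ia_{i'}(1-\delta_{ii'}\epsilon_i),\qquad
\epsilon_i=1-\frac{g(c_i'-2)g(c_i')}{g(c_i'-1)^2}\in[\kappa,1).
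\]
With $u_i=a_iy_i$, the hypothesis $(M^oy)_o=0$ reads $\sum_iu_i=\epsilon_ou_o$. Therefore
\[
W_o(y)=Y(c')\Bigl(\sum_i\epsilon_iu_i^2-\epsilon_o^2u_o^2\Bigr)\ge Y(c')\epsilon_o(1-\epsilon_o)u_o^2\ge\kappa Y_oy_o^2 .
\]
Send each amount $y_iY_i$ directly to a state that maximizes $Y_i/\zeta_i$. The energy is at most $\sum_i\zeta_iY_iy_i^2$, as required.

Now take an edge $e$ with ends $p,q$, and write $r=r_e$ and $\omega_j=\omega_e(j)$. A prime will refer to the graph without $e$. Put
\[
c^j=c-j\one_p-(r-j)\one_q,\qquad \alpha_j=Y'(c^j-\one_p)=Y'(c^{j+1}-\one_q).
\]
The states with $k_e=j$ form the {\it slice} $j$. They are the states of the smaller graph for the vector $c^j$, with all weights multiplied by $\omega_j$. Define $\tau_{-1}=0$ and $\tau_0,\dots,\tau_r$ by
\[
\tau_j\alpha_j-\tau_{j-1}\alpha_{j-1}=\omega_j\sum_iy_iY'(c^j-\one_i).
\]
The right-hand sides add up to zero, so $\tau_r=0$. For $0\le j<r$ and each division $k'$ of the smaller graph, send $\tau_j\wt'_{c^j-\one_p}(k')$ from $((k',j),p)$ to $((k',j+1),q)$. The energy of this part of the flow is at most
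\begin{equation}\label{cross}
\sum_{j=0}^{r-1}\tau_j^2\alpha_j\Bigl(\frac{\zeta_p}{\omega_j}+\frac{\zeta_q}{\omega_{j+1}}\Bigr).
\end{equation}
The outflow that remains to be routed in slice $j$ is given by the vector
\[
y^j=y-(\tau_j\one_p-\tau_{j-1}\one_q)/\omega_j ,
\]
and $\sum_iy^j_iY'(c^j-\one_i)=0$. Let $M^{o,j}$ and $W_{o,j}$ be the matrix and the form of the smaller graph for $c^j$. By induction $W_{o,j}(y^j)\ge0$, and the flow in slice $j$ can be completed with energy at most $\kappa^{-1}\omega_j\sum_o\zeta_oW_{o,j}(y^j)$.

We have $M^o=\sum_{j=0}^r\omega_jM^{o,j}$ and $M^{o,j}\one_p=M^{o,j+1}\one_q$. In particular, if $H_j=M^{o,j}_{pq}$, then $M^{o,j}_{pp}=H_{j+1}$ and $M^{o,j}_{qq}=H_{j-1}$. When we expand $\sum_j\omega_jW_{o,j}(y^j)$, the terms linear in $\tau$ cancel, and we get
\begin{align*}
W_o(y)-\sum_j\omega_jW_{o,j}(y^j)
&=\sum_{j=0}^rH_j\Bigl(\frac{\tau_{j-1}^2}{\omega_{j-1}}+\frac{\tau_j^2}{\omega_{j+1}}-\frac{2\tau_{j-1}\tau_j}{\omega_j}\Bigr)\\
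&\ge\kappa\sum_{j=0}^rH_j\Bigl(\frac{\tau_{j-1}^2}{\omega_{j-1}}+\frac{\tau_j^2}{\omega_{j+1}}\Bigr)\ge0,
\end{align*}
because $\omega_{j-1}\omega_{j+1}=(1-\kappa)^2\omega_j^2$. For $o=p$ we have $H_j=\alpha_{j-1}$, and for $o=q$ we have $H_j=\alpha_j$. Hence these two differences, multiplied by $\zeta_p/\kappa$ and $\zeta_q/\kappa$, add up to at least \eqref{cross}. This completes the induction.
\end{proof}

Apply $W_o(y)\ge0$ to $y=\one_i/Y_i-\one_o/Y_o$ and to $y=\one_i/Y_i+\one_{i'}/Y_{i'}-2\cdot\one_o/Y_o$. This gives
\begin{equation}\label{hodge}
M^o_{ii}Y_o\le Y_i^2,\qquad M^o_{ii'}Y_o\le2Y_iY_{i'} .
\end{equation}
The first inequality says that $Y$ is log-concave in each direction $\one_o-\one_i$. From now on we take $\zeta_i=Y_i$. Let $\Pi_i$ be the law $\pi_{c-\one_i}$ placed on the states with hole $i$. We write $\nu\phi$ for the mean of $\phi$ under a law $\nu$.

\begin{lemma}\label{means}
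Let $\nu$ be one of the laws $\Pi_i$, or a law whose density with respect to $\Pi_{p(e)}$ is at most $2$ and depends only on $k_e$, for some edge $e$. Then $(\nu\phi-\Pi_{i'}\phi)^2\le O(s^5/\kappa)\,\cE(\phi)$ for all $i'$ and $\phi$.
\end{lemma}

\begin{proof}
For $y=\one_i/Y_i-\one_{i'}/Y_{i'}$, \eqref{hodge} gives $W_o(y)\le2M^o_{ii'}/(Y_iY_{i'})\le4/Y_o$. Thus \eqref{transport} yields $(\Pi_i\phi-\Pi_{i'}\phi)^2\le(4n/\kappa)\cE(\phi)$.

It remains to compare $\Pi_p$ with the law $\nu$ that has density $\psi(k_e)\le2$. We keep the notation of the previous proof. Let $\nu_j$ and $\nu_j^*$ be $\Pi_p$ and $\Pi_q$ conditioned on $k_e=j$. Put $a_j=\omega_j\alpha_j$, so that $\sum_{j=0}^ra_j=Y_p$, and let $h_j=\min(a_j,a_{j+1})/Y_p\le1$ for $0\le j<r$. The sequences $\alpha_j$ and $a_j$ are log-concave by \eqref{hodge}.

The moves from slice $j$ to slice $j+1$ carry $\nu_j$ to $\nu^*_{j+1}$. By Jensen's inequality,
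\[
(\nu_j\phi-\nu^*_{j+1}\phi)^2\le\max\Bigl(\frac{Y_p}{\omega_j\alpha_j},\frac{Y_q}{\omega_{j+1}\alpha_j}\Bigr)\cE(\phi).
\]
Here $Y_q=\omega_0\alpha_{-1}+\sum_{l=0}^{r-1}\omega_{l+1}\alpha_l$. Log-concavity gives $\alpha_{-1}\alpha_{j+1}/\alpha_j\le\alpha_0$, and all the ratios $\omega_{l+1}/\omega_l$, $0\le l<r$, lie in $[\lambda_e/2,\lambda_e]$. Hence $Y_q\min(\omega_j/\omega_{j+1},\alpha_{j+1}/\alpha_j)\le3Y_p$, and so
\[
h_j^2(\nu_j\phi-\nu^*_{j+1}\phi)^2\le3\cE(\phi).
\]
Next apply \eqref{transport} inside slice $j+1$, with the same $\zeta$ and with $y=\one_p/\alpha_{j+1}-\one_q/\alpha_j$. Since $M^{o,j+1}_{pq}=M^{o,j}_{pp}\le M^o_{pp}/\omega_j\le Y_p^2/(\omega_jY_o)$, we obtain
\[
h_j^2(\nu^*_{j+1}\phi-\nu_{j+1}\phi)^2\le h_j^2\,\frac{2n}{\kappa}\,\frac{Y_p^2}{a_ja_{j+1}}\,\cE(\phi)\le\frac{2n}\kappa\,\cE(\phi).
\]
Summation by parts gives $\nu\phi-\Pi_p\phi=\sum_{j<r}t_j(\nu_j\phi-\nu_{j+1}\phi)$, where
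\[
t_jY_p=\sum_{0\le l\le j}(\psi(l)-1)a_l=-\sum_{j<l\le r}(\psi(l)-1)a_l .
\]
As $|\psi-1|\le1$ and $(a_l)$ is log-concave, one of these two sums shows that $|t_j|\le(r+1)h_j$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{sampler}]
Put $\rho(u,i)=Y(b+\one_u-\one_i)/Y(b)$, and suppose first that we have estimates $\hat\rho$ of these ratios within a factor $4$. For $c=b+\one_u$ consider the Metropolis chain $P$ that proposes each available move with probability $1/(2s)$ and has the stationary law $\Pi(k,i)\propto\wt(k,i)/\hat\rho(u,i)$. The chain is reversible and lazy. The law $\Pi$ is a mixture of the $\Pi_i$ with coefficients at least $1/(16n)$. Therefore $\cE(\phi)\le32ns\langle\phi,(I-P)\phi\rangle$ in $L^2(\Pi)$.

Let $\nu$ be as in Lemma~\ref{means} and put $f=d\nu/d\Pi-1$, so that $\|f\|^2\le32n$. Applying the lemma to $\phi=P^{2T}f$ gives
\[
\|P^Tf\|^4=(\nu\phi-\Pi\phi)^2\le O(s^7/\kappa)\,\langle f,(I-P)P^{4T}f\rangle\le O\bigl(s^8/(\kappa T)\bigr).
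\]
Thus, for any $\delta>0$, a block of $T$ steps brings $\nu$ within $\delta$ of $\Pi$, where $T$ is polynomial in $s/(\kappa\delta)$. This has two consequences.
\begin{itemize}
\item {\it Updating a sample.} Take $u=p(e)$, and start with hole $u$ and a division whose density with respect to $\pi_b$ is $\psi(k_e)\le2$. Run blocks until one ends with hole $u$, but at most $O(n\log(1/\delta))$ blocks. Up to an error $\delta$ per block, the state after a block has law $\Pi_i$ when its hole is $i$. So the final division has law $\pi_b$ up to $O(n\delta\log(1/\delta))$. An error in the initial law is only added to this, since the procedure is a Markov kernel.
\item {\it Updating the estimates.} Start with hole $u$ from independent samples of $\pi_b$ and run one block. The probability of hole $i$ under $\Pi$ is proportional to $\rho(u,i)/\hat\rho(u,i)$ and is at least $1/(16n)$. Since $\rho(u,u)=1$, the observed frequencies give all $\rho(u,i)$ within a factor $2$, with any inverse polynomial probability of failure.
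\end{itemize}

Now start with all $\lambda_e=(1+1/(2s))^{-m}$. For a polynomially large $m$, the division $k=0$ carries all but an exponentially small part of each $Y(b+\one_u-\one_i)$. So initially we have both samples and estimates. Multiply one parameter $\lambda_e$ at a time by $1+1/(2s)$, until all of them equal $1$. In one such stage every weight is multiplied by a number in $[1,2]$ that depends only on $k_e$. The old estimates are therefore correct within a factor $4$, and the old law $\pi_b$ has a density $\psi(k_e)\le2$ with respect to the new one. Hence both updates apply. Each independent sample is produced by a new pass through the earlier stages, using the stored estimates. There are polynomially many stages, and the errors add. This proves (a), and it also gives the final ratios $\rho$ within a factor $2$.

For $c=b+\one_u$ and $i'=u$, the second inequality in \eqref{hodge} reads $\rho(u,o)\rho(o,i)\le2\rho(u,i)$. So the relation $\rho(u,w)>2$ is transitive, and it is irreflexive. Hence some $u\in V_0$ has $\max_{w\in V_0}\rho(u,w)\le2$. The vertex that minimizes the estimated maximum has a true maximum at most $8$. Now (b) follows from \eqref{YZ}.
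\end{proof}

\medskip\noindent{\bf Splitting a system}.
Let $e$ be an edge of $\cS$ with ends $p,q$ and $r_e\ge1$; loops are allowed again. Let $\beta$ and $\gamma$ be the last rows of $B_e$ and $C_e$. Denote by $F_t(z)=0$ the system in which $\gamma$ is replaced by $t\gamma$, so that its moving equation is
\begin{equation}\label{moving}
\mu_e\,\beta x_p-t\,\gamma x_q=0 .
\end{equation}
Then $F_1$ is $\cS$. At $t=0$ the equation factors, which leads to two smaller systems:
\begin{itemize}
\item $\cS'$, where $\beta x_p=0$: the last rows of $B_e$ and $C_e$ are deleted, and $\beta$ is appended to $L_p$;
\item $\cS''$, where $\mu_e=0$: the edge $e$ is deleted, and the first $r_e$ rows of $C_e$ are appended to $L_q$.
\end{itemize}
Write $Z=Z(b)$, and let $Z'$ and $Z''$ be the corresponding numbers for $\cS'$ and $\cS''$. They count the divisions of $\cS$ with load $b$ that have $k_e\ge1$ and $k_e=0$, respectively. Thus $Z=Z'+Z''$. At the solutions of $\cS'$ and $\cS''$, the Jacobian determinant of $F_0$ equals, respectively,
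\begin{equation}\label{dets}
\pm\mu_e\det J'\qquad\text{and}\qquad\pm(\beta x_p)\det J'' .
\end{equation}
A {\it descendant} of $\cS$ is $\cS$ itself or a system obtained from it by repeated splitting. Up to the order of the equations there are $2^{O(s)}$ descendants. The data of each of them are distinct entries of the data of $\cS$.

Below, $\poly$ denotes a quantity bounded by a fixed polynomial in $s$ and $\log(1/\sigma)$. Each such polynomial may depend on those chosen before it, but not on the system.

\begin{lemma}\label{generic}
For every type there is a hypersurface $\Sigma$ of degree $2^{\poly}$ in the space of data with the following properties.
\begin{itemize}
\item[(a)] Outside $\Sigma$ the system has exactly $Z$ solutions, and $J$ is invertible at each of them.
\item[(b)] If the data have norm at most $R\ge1$ and distance at least $\delta\in(0,1]$ from $\Sigma$, then $\|z\|$, $|\mu_e|^{-1}$ and $\|J^{-1}\|$ are at most $(sR/\delta)^{O(s)}$ at every solution.
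\end{itemize}
\end{lemma}

\begin{proof}
Call a point $x$ of $X=\prod_v\mathbb P(\C^{d_v})$ a {\it projective solution} if all $L_vx_v=0$ and each pair $B_ex_p$, $C_ex_q$ is linearly dependent. Call it {\it improper} if one of the vectors $B_ex_p$, $C_ex_q$ is zero, or if the first coordinate of some $x_v$ is zero. For a fixed $x$, being a projective solution is a condition of codimension $\sum m_v+\sum r_e=\dim X$ on the data. Impropriety adds one condition on the data or on $x$. So the data with an improper solution lie in a proper subvariety. The first columns of the $C_e$ and $L_v$ enter \eqref{sys} as independent additive constants. By Sard's theorem, the data that have a solution with $\det J=0$ form a null set. This set is constructible, so it also lies in a proper subvariety.

Both sets are unions of $2^{\poly}$ projections of affine varieties, each given by $\poly$ equations of degree $\poly$. The degree of an intersection is at most the product of the degrees, the closure of a linear projection does not have a larger degree, and a proper subvariety lies in a hypersurface of no larger degree \cite{He}. So both sets lie in a hypersurface $\Sigma$ of degree $2^{\poly}$.

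(a) Outside $\Sigma$, solutions and projective solutions correspond bijectively. Since $X$ is compact, they form a finite covering of the complement of $\Sigma$, which is connected. We find its degree by induction on $\sum r_e$. If all $r_e=0$, we solve the linear equations for the $\xi_v$ and then find the $\mu_e$. Generically there is one solution if $b=0$. Otherwise some $b_v<0$, and there is none.

For the inductive step take generic data and let $t\to0$. A limit in $X$ of solutions of $F_t$ is a projective solution of $\cS'$ if $\beta x_p=0$, and of $\cS''$ otherwise. It is proper for that system, so the affine coordinates converge too. This includes $\mu_e$, as $B_ex_p\ne0$ in both cases. The solutions of $\cS'$ have $\mu_e\ne0$. Those of $\cS''$ have $\beta x_p\ne0$, because $\beta$ is not among the data of $\cS''$. By \eqref{dets}, $F_0$ has $Z'+Z''$ distinct nonsingular solutions. Hence $F_t$ has the same number of solutions for small $t$.

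(b) Let $z$ be a solution and put $\Lambda=2R/\delta$. If $\xi_v\ne0$, there is a matrix $Q$ with $\|Q-I\|=1/\|\xi_v\|$ that maps $(0,\xi_v)$ to $x_v$. Multiplying by $Q$ all the matrices that act on $x_v$ creates an improper solution. Therefore $R/\|\xi_v\|\ge\delta$, and $\|x_v\|\le\Lambda$. Subtracting $B_ex_p$ from the first column of $B_e$ also creates an improper solution. Therefore $\|B_ex_p\|\ge\delta$, and likewise $\|C_ex_q\|\ge\delta$. It follows that $|\mu_e|^{\pm1}\le\Lambda^2$.

Since $\det J\ne0$, there is a permutation matrix $E$ supported on nonzero entries of $J$. We can add a number $\tau$ to any such entry while keeping $z$ a solution and keeping the other entries of $J$. Indeed, consider an equation $\mu\,\beta x_p-\gamma x_q=0$, and number the coordinates of $\beta$ and $\gamma$ from $0$.
\begin{itemize}
\item For the derivative in $\mu$, add $\tau$ to $\beta_0$ and $\mu\tau$ to $\gamma_0$.
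\item For the derivative in $\xi_{p,j}$, add $\tau/\mu$ to $\beta_j$ and $-\tau\xi_{p,j}/\mu$ to $\beta_0$.
\item For the derivative in $\xi_{q,j}$, add $-\tau$ to $\gamma_j$ and $\tau\xi_{q,j}$ to $\gamma_0$.
\end{itemize}
The rows of the $L_v$ are treated as in the last case. In this way $J$ becomes $J+\tau E$, and the data move by at most $2N\Lambda^3|\tau|$. So $\det(J+\tau E)$ has no root with $|\tau|<\delta/(2N\Lambda^3)$. Up to sign it is a monic polynomial in $\tau$ of degree $N$. Hence $|\det J|\ge(\delta/(2N\Lambda^3))^N$, and Cramer's rule bounds $\|J^{-1}\|$.
\end{proof}

The equations $F_t$ are at most quadratic in $z$ and linear in $t$, with bounded coefficients. The Newton--Kantorovich theorem therefore gives the following.
\begin{itemize}
\item[(N)] Let $F_t(z)=0$, where $0\le t\le1$ and $\|z\|,\|J^{-1}\|\le K$ with $K\ge2$. There is $\varrho_0=(sK)^{-O(1)}$ such that $z$ extends to a holomorphic solution on $|t'-t|\le\varrho_0$, with $\|z\|,\|J^{-1}\|<2K$. If $\|y-z\|\le\varrho_0$, then $\|y-z\|\le2K\|F_t(y)\|$, and Newton's method converges quadratically from $y$ to $z$.
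\end{itemize}

\begin{lemma}\label{paths}
Perturb the data as in Theorem~\ref{solve}. There is $K=2^{\poly}$ such that, with probability at least $0.95$, the following holds for every descendant. It has exactly $Z$ solutions, and $\|z\|,\|J^{-1}\|\le K$ at each of them. For each edge with $r_e\ge1$, the $Z$ solutions of $F_0$ are joined bijectively to the $Z$ solutions of $F_1$ by continuous paths $z(t)$, $0\le t\le1$, on which $F_t(z(t))=0$ and $\|z\|,\|J^{-1}\|\le K$.
\end{lemma}

\begin{proof}
We use a tube estimate in the manner of \cite{Dem}. Let $\Sigma\subset\C^M$ be a hypersurface of degree $D$. Its volume inside a ball is at most $D$ times the volume of a central complex hyperplane section of the ball. It is at least the volume of that section if the centre lies on $\Sigma$ \cite{Ch}. So, for $\delta\le1\le R$, a maximal $2\delta$-separated subset of $\Sigma\cap\{\|y\|\le2R\}$ has at most $D(3R/\delta)^{2M-2}$ points. Balls of radius $3\delta$ around these points cover the set of points of norm at most $R$ that lie within $\delta$ of $\Sigma$. Consequently,
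\begin{equation}\label{tube}
\operatorname{vol}\{y:\|y\|\le R,\ \operatorname{dist}(y,\Sigma)\le\delta\}\le D(18R)^{2M}\delta^2 .
\end{equation}

The data of a descendant have norm at most $R=2s$ and density at most $2^{\poly}$. By \eqref{tube}, there is $\delta_0=2^{-\poly}$ such that, with probability at least $0.99$, the data of all the descendants are $\delta_0$-far from their hypersurfaces. In every splitting, $\beta$ is independent of the data of $\cS''$, which almost surely has at most $2^s$ solutions. After decreasing $\delta_0$, we therefore also have $|\beta x_p|\ge\delta_0$ at all these solutions, with probability at least $0.99$. Now Lemma~\ref{generic} and \eqref{dets} bound $\|z\|$ and $\|J^{-1}\|$ by $2^{\poly}$ at all the solutions of each $F_0$. By (N), they extend with such bounds to $0\le t\le t_0$, where $t_0=2^{-\poly}$.

For a fixed $t\in[t_0,1]$, the data of $F_t$ again have density at most $2^{\poly}$. Apply \eqref{tube} with $\delta=2\delta_1$ at the points of a grid in $[t_0,1]$ with spacing $\delta_1/R$. The probability that some $F_t$, $t_0\le t\le1$, comes within $\delta_1$ of its hypersurface is at most $2^{\poly}\delta_1$. This is below $0.01$ for a suitable $\delta_1=2^{-\poly}$. Outside this event, Lemma~\ref{generic} shows that the paths continue to $t=1$ with the stated bounds. Paths of nonsingular solutions cannot meet, so their ends are all the $Z$ solutions of $F_1$.
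\end{proof}

\medskip\noindent{\bf Following a path}.
Steps of length $\varrho_0$ would take exponential time. The next lemma shows that, for a suitable edge, polynomially many steps suffice on average over the paths.

\begin{lemma}\label{cost}
Exclude a null set of data and assume the conclusion of Lemma~\ref{paths}. Consider a descendant with $Z>0$ and an edge $e$ with $r_e\ge1$. Suppose that $e$ has an end $u$ with
\begin{equation}\label{safe}
Z(b+\one_u-\one_w)\le32Z\qquad\text{whenever }b_w\ge1 .
\end{equation}
Then, from a $2^{-\poly}$-approximation of the start of a path, its end can be computed to any accuracy $2^{-\poly}$. The number of bit operations, averaged over the $Z$ paths, is $\poly$.
\end{lemma}

\begin{proof}
{\it Step 1: the curve.} Delete equation \eqref{moving}. The remaining $N-1$ equations define a set $\Gamma^\circ$ that contains all the paths. Appending a row $\ell$ to $L_w$ turns these equations into a system $\cS^w$, with generic number of solutions $Z^w$. If $b_w=0$, then $Z^w=0$. Otherwise, giving the missing unit of $e$ to its end $u$ shows that $Z^w\le Z(b+\one_u-\one_w)\le32Z$. Almost surely, the following statements hold.
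\begin{itemize}
\item $\Gamma^\circ$ is a smooth curve, by Sard's theorem.
\item For every $w$ and almost every $\ell$, the system $\cS^w$ has exactly $Z^w$ solutions, all nonsingular, by Lemma~\ref{generic} and Fubini's theorem.
\item On $\Gamma^\circ$ no vector $B_fx_{p(f)}$ vanishes, where the last row is omitted for $f=e$. Otherwise $C_fx_{q(f)}$ would vanish too, and a point of $X$ would satisfy at least $\dim X+1$ independent conditions.
\item We have $\gamma x_q\ne0$ at the solutions of $F_0$, since they do not depend on $\gamma$. Then $\gamma x_q\ne0$ at the solutions of every $F_t$, because a solution with $\gamma x_q=0$ also solves $F_0$.
\end{itemize}
Let $\Gamma$ be the smooth compactification of the union of those components of $\Gamma^\circ$ that contain a path. The coordinates $z_1,\dots,z_N$ and $t=\mu_e\beta x_p/(\gamma x_q)$ are meromorphic functions on $\Gamma$. Each point of $\Gamma\setminus\Gamma^\circ$ is a pole of some $z_j$. The paths are inverse branches of $t$, so $t$ is nonconstant on each component.

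{\it Step 2: counting the singularities.} Let $\deg f$ be the number of poles of $f$ on $\Gamma$, with multiplicities. For a generic $\ell$, the pole order of $\ell x_w$ at each point is the largest pole order of the $\xi_{w,j}$. All zeros of $\ell x_w$ lie in $\Gamma^\circ$, are simple, and solve $\cS^w$. Hence
\[
\deg\xi_{w,j}\le\deg(\ell x_w)\le Z^w\le32Z .
\]
A polynomial of degree $D$ in functions $f_i$ has at most $D\sum_i\deg f_i$ poles, and the degree of a quotient is at most the sum of the degrees. On each component, each $\mu_f$ is a quotient of two affine functions of the $\xi_w$. Therefore all $z_j$, and then $t$, have degree at most $\poly\cdot Z$. The same holds for the derivatives $dz_j/dt$. Indeed, by Cramer's rule for $J\,dz/dt=-\partial F_t/\partial t$, they are quotients of polynomials of degree $O(N)$ in $z$ and $t$.

For a point $a\in\Gamma$ where $t$ is finite, let $m_a$ be the local degree of $t$. If $a\in\Gamma^\circ$, some $z_j$ is a local coordinate, and $dz_j/dt$ has a pole of order $m_a-1$. Otherwise some $z_j$ has a pole at $a$, and $dz_j/dt$ has a pole of order at least $m_a+1$. Thus $\sum_a(m_a-1)\le\poly\cdot Z$. Call such a point $a$ {\it special} if $m_a>1$, or if some $z_j(a)$ belongs to $\{2K,3K,\infty\}$. No $z_j$ equals $2K$ or $3K$ identically on a component, since $|z_j|\le K$ on the paths. We conclude that
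\begin{equation}\label{few}
\sum_{a\text{ special}}m_a\le\poly\cdot Z .
\end{equation}

{\it Step 3: radii of convergence.} For the $i$-th path and $t\in[0,1]$, let $\varrho_i(t)\le1$ be the largest radius of an open disc around $t$ to which this inverse branch extends without meeting a special point. The function $\varrho_i$ is $1$-Lipschitz, and $\varrho_i\ge\varrho_0$ by (N). If $\varrho_i(t)<1$, the closure of the lifted disc contains a special point $a$ with $|t(a)-t|=\varrho_i(t)$. For fixed $t$ and $a$, this happens for at most $m_a$ paths: the part of the disc near $t(a)$ has only $m_a$ lifts near $a$, and different paths give disjoint lifts. By \eqref{few},
\begin{equation}\label{integral}
\sum_{i=1}^Z\int_0^1\frac{dt}{\varrho_i(t)}\le Z+\sum_{a\text{ special}}m_a\int_0^1\frac{dt}{\max(|t-t(a)|,\varrho_0)}\le\poly\cdot Z,
\end{equation}
since each integral in the middle is at most $2+2\log(1/\varrho_0)$.

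By Schottky's theorem, a function that is holomorphic in a disc, omits $0$ and $1$, and has modulus at most $3$ at the centre is bounded by an absolute constant on the concentric disc of half the radius. Apply this to $(z_j-2K)/K$. We get a number $K_1=O(sK)$ such that the Taylor coefficients $c_k$ of the $i$-th path at $t$ satisfy
\begin{equation}\label{cauchy}
\|c_k\|\,(\varrho_i(t)/2)^k\le K_1,\qquad k\ge0 .
\end{equation}

{\it Step 4: the algorithm.} Fix a sufficiently large $D=\poly$. Suppose that we have a point within $\varrho_0$ of $z(t)$. Refine it by Newton's method and compute $c_0,\dots,c_D$ to accuracy $2^{-D}$. The vector $Jc_k$ is a quadratic polynomial in $c_0,\dots,c_{k-1}$. All these coefficients and $\|J^{-1}\|$ are at most $2^{\poly}$, so each of the $D$ stages loses only $\poly$ bits. This computation therefore costs $\poly$ bit operations.

Choose the largest $h\in\{1,\frac12,\frac14,\dots\}$ for which the computed coefficients satisfy $\|c_k\|h^k\le2K_1$ for all $k\le D$. By \eqref{cauchy}, $h\ge\varrho_i(t)/4$. The exact Taylor polynomial $y(\tau)=\sum_{k\le D}c_k\tau^k$ has norm at most $6K_1$ for $|\tau|\le h/2$. The residual $F_{t+\tau}(y(\tau))$ is at most $\poly\cdot K_1^2$ there, and it vanishes to order $D+1$ at $\tau=0$. By the Schwarz lemma,
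\[
\|F_{t+\tau}(y(\tau))\|\le\poly\cdot K_1^2\,2^{-D}\le\frac{\varrho_0}{8K}\qquad\text{for }|\tau|\le h/4 .
\]
Let $\tau$ increase from $0$ to $\tau_*=\min(h/4,1-t)$. By (N), as long as $\|y(\tau)-z(t+\tau)\|$ is at most $\varrho_0$, it is at most $\varrho_0/4$. By continuity, the latter bound holds up to $\tau_*$. So the computed value of $y(\tau_*)$ is within $\varrho_0$ of the {\it same} path at $t+\tau_*$, and we can repeat the procedure.

Every step except the last one has length at least $\varrho_i(t)/16$. As $\varrho_i$ is $1$-Lipschitz, such a step contributes at least $1/17$ to $\int_0^1dt/\varrho_i$. By \eqref{integral}, the average number of steps is $\poly$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{solve}]
The algorithm first descends to a system with all $r_e=0$, using only the types. As long as $\sum r_e>0$, the set $V_0=\{v:b_v\ge1\}$ is nonempty. Use Lemma~\ref{sampler}(b) to find $u\in V_0$ that satisfies \eqref{safe}. Since $Z>0$ and $b_u\ge1$, the vertex $u$ is an end of an edge $e$ with $r_e\ge1$. Draw an independent division by Lemma~\ref{sampler}(a). Pass to $\cS'$ if $k_e\ge1$, and to $\cS''$ otherwise. After at most $s$ splittings all $r_e$ are zero, and we solve the resulting system by linear algebra. We then undo the splittings in the reverse order. Each time, the current solution is a solution of $F_0$, and we follow its path to $t=1$.

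Take $\eta$ to be the largest power of two not exceeding $1/(40s)$. Except with probability $0.05$, the descent can be coupled with an ideal one, in which \eqref{safe} always holds and $\cS'$ is chosen with probability exactly $Z'/Z$. The descent is independent of the perturbation. Fix data for which Lemmas~\ref{paths} and \ref{cost} apply.

We claim that, for each system in the ideal descent, the solution obtained is uniform among its $Z$ solutions, conditionally on the earlier choices and on the chosen edge. For the last system $Z=1$. If the claim holds for $\cS'$ and $\cS''$, then every solution of $F_0$ is obtained with probability $1/Z$. The paths give a bijection to the solutions of $F_1$, and the claim follows by induction.

In particular, every path that we follow is uniformly distributed. By Lemma~\ref{cost}, the expected total cost has a polynomial bound. Stop the algorithm if it exceeds ten times this bound. By Markov's inequality, it succeeds with probability at least $1-0.05-0.05-0.1>3/4$.
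\end{proof}

\section{Applications and future work}

We close with two direct uses of the results and with the questions that they leave open.

\smallskip\noindent{\bf Partial Schur forms}.
Lemma~\ref{nec} for a given $l$ uses only the first $l$ columns, and step $l$ of the algorithm uses only \eqref{hall} for this $l$. Therefore the first $l_0$ columns of all the matrices can be made upper-triangular, for every collection, if and only if \eqref{hall} holds for $l\le l_0$. In this case the same algorithm computes the partial form, to accuracy $\varepsilon$, in expected polynomial time.

\smallskip\noindent{\bf Coupled eigenvalue problems}.
Theorem~\ref{solve} does not require $B_e=I$. It computes, with a small backward error, one solution of any family of rectangular problems $\mu_eB_ex_p=C_ex_q$ that share their eigenvectors along a graph, provided that some division has load at most $(d_v-1)$. For complete bipartite graphs the divisions include the contingency tables with prescribed margins, so the number of solutions can grow much faster than the size of the input.

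\smallskip\noindent{\bf Other forms and faster algorithms}.
The degree of our polynomial bound is large, and the algorithm uses polynomially many bits of precision. It is not proposed as a practical method, and we do not know whether randomness is necessary. We have not treated real quasi-upper-triangular forms. Nor have we treated general block-triangular forms, which are related to general Schubert problems and cannot be built one column at a time. For them, our approach would need a sampler for the solutions and a substitute for the choice of the edge in \eqref{safe}.

{\small
\begin{thebibliography}{99}

\bibitem{AGR} M. Aldi, S. Gharibian, and D. Rudolph. An unholy trinity: TFNP, polynomial systems, and the quantum satisfiability problem. arXiv:2412.19623, 2024.

\bibitem{ABBCS} D. Armentano, C. Beltr\'an, P. B\"urgisser, F. Cucker, and M. Shub. A stable, polynomial-time algorithm for the eigenpair problem. {\it J. Eur. Math. Soc.}, 20, 2018.

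\bibitem{BGKS} J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. {\it Found. Comput. Math.}, 23, 2023.

\bibitem{BP} C. Beltr\'an and L. M. Pardo. Fast linear homotopy to find approximate zeros of polynomial systems. {\it Found. Comput. Math.}, 11, 2011.

\bibitem{BGV} A. Bojanczyk, G. Golub, and P. Van Dooren. The periodic Schur decomposition. Algorithms and applications. {\it Proc. SPIE}, 1770, 1992.

\bibitem{BH} P. Br\"and\'en and J. Huh. Lorentzian polynomials. {\it Ann. of Math.}, 192, 2020.

\bibitem{BC} P. B\"urgisser and F. Cucker. On a problem posed by Steve Smale. {\it Ann. of Math.}, 174, 2011.

\bibitem{Ch} E. M. Chirka. {\it Complex Analytic Sets}. Kluwer, 1989.

\bibitem{CC} D. V. Chudnovsky and G. V. Chudnovsky. On expansion of algebraic functions in power and Puiseux series, I. {\it J. Complexity}, 2, 1986.

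\bibitem{Col} M. J. Colbrook. Schur decomposition with logarithmic precision in cubic time up to logarithmic factors. arXiv:2611.29923, 2026.

\bibitem{Dem} J. W. Demmel. The probability that a numerical analysis problem is difficult. {\it Math. Comp.}, 50, 1988.

\bibitem{Dm} A. Dmytryshyn. Schur decomposition of several matrices. arXiv:2002.04550, 2020.

\bibitem{HSW} J. D. Hauenstein, A. J. Sommese, and C. W. Wampler. Regeneration homotopies for solving systems of polynomials. {\it Math. Comp.}, 80, 2011.

\bibitem{He} J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. {\it Theoret. Comput. Sci.}, 24, 1983.

\bibitem{HSS} B. Huber, F. Sottile, and B. Sturmfels. Numerical Schubert calculus. {\it J. Symbolic Comput.}, 26, 1998.

\bibitem{JSV} M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. {\it J. ACM}, 51, 2004.

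\bibitem{LMSVV} A. Leykin, A. Mart\'in del Campo, F. Sottile, R. Vakil, and J. Verschelde. Numerical Schubert calculus via the Littlewood--Richardson homotopy algorithm. arXiv:1802.00984, 2018.

\bibitem{OAI} OpenAI. Approximate counting of common bases of two matroids. Preprint, github.com/openai/math, 2026.

\bibitem{Scho} A. Schofield. General representations of quivers. {\it Proc. London Math. Soc.}, 65, 1992.

\bibitem{Schur} I. Schur. \"Uber die charakteristischen Wurzeln einer linearen Substitution mit einer Anwendung auf die Theorie der Integralgleichungen. {\it Math. Ann.}, 66, 1909.

\end{thebibliography}
}

\end{document}
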